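\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\lo}{\underline{p}}
\newcommand{\hi}{\overline{p}}

\begin{document}
\title{\Large Reopening a Gap: The Value of Reservation Prices in Single-Product Revenue Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller has a fixed stock of one product and does not know the demand function. Wang, Deng and Ye showed that posted prices give regret $n^{-1/2}$ in a market of size $n$, up to logarithmic factors, and concluded that seeing each customer's reservation price would add little. We determine how much it adds when the customers, the payments and the class of demand functions stay the same.

Under their assumptions, the optimal regret falls to $n^{-2/3}$. When the stock is scarce and demand may have isolated kinks, a new rate appears: up to logarithmic factors, the optimal regret against the best full-information policy is $n^{-3/4}$, while no post-price policy improves on $n^{-1/2}$. The hardest kinks are faint ones, of size $n^{-1/4}$. At a kink of fixed size, reservation prices cut the absolute revenue loss from order $\sqrt n$ to $O(\log^2 n)$. If two kinks may lie arbitrarily close together, the advantage disappears and both mechanisms have regret $n^{-1/2}$. A single algorithm attains all the rates with reservation prices, without being told anything about the kinks.
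\end{abstract}

\section{Introduction}

A seller who posts a price learns only how many customers accept it. A seller who asks for bids can learn what each customer was willing to pay. Bidding is more cumbersome, so it matters how much revenue the additional information brings.

Wang, Deng and Ye \cite{wdy} raised this question for a retailer with limited inventory and Poisson demand. Their post-price algorithm has regret, that is, relative revenue loss, $O^*(n^{-1/2})$, where $O^*$ hides powers of $\log n$. They also showed that no post-price policy does better. The same rate was known for a somewhat different bidding model \cite{awy}, and they concluded that the gap between the two mechanisms was closed. They also named demand functions with kinks, such as piecewise linear ones, as a natural extension.

In this paper we compare the two mechanisms within one model. A customer buys at the current price whenever that price does not exceed her reservation price, and the only difference is whether the seller then sees the reservation price. Table \ref{table:rates} gives the outcome. It is consistent with the theorems of \cite{wdy}, but it shows that the gap is polynomial under their assumptions and can be as large as a factor $\sqrt n/\log^2n$ at a kink.

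\begin{table}[ht]\centering
\begin{tabular}{|l|l|c|c|}\hline
Demand functions & Inventory & Post-price & Bidding\\ \hline
No kinks (the class of \cite{wdy}) & unrestricted & $n^{-1/2}$ \cite{wdy} & $n^{-2/3}$\\
Kinks at least a fixed distance apart & unrestricted & $n^{-1/2}$ & $n^{-2/3}$\\
Kinks at least a fixed distance apart & scarce & $n^{-1/2}$ & $n^{-3/4}$\\
One interior kink of fixed size & scarce & $n^{-1/2}$ & $n^{-1}$\\
Two kinks at an arbitrary distance & scarce & $n^{-1/2}$ & $n^{-1/2}$\\ \hline
\end{tabular}
\caption{Minimax regret against the optimal full-information policy, up to logarithmic factors.}\label{table:rates}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item With the assumptions and the deterministic benchmark of \cite{wdy}, the minimax regret of bidding is $\Theta(n^{-2/3})$. This exponent is familiar for unlimited supply. We show that it holds at every inventory level.

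\item Our main result concerns scarce inventory. If marginal revenue jumps by $\sigma$ at a kink, the best possible absolute loss with bids is $\min\{\sigma\sqrt n,1/\sigma\}$, up to logarithms, whereas posted prices lose at least order $\sigma\sqrt n$. The worst case for bidding is $\sigma=n^{-1/4}$, which gives regret $n^{-3/4}$.

\item We identify when the gap does close. If kinks can be a distance $\delta$ apart, bidding suffers a further loss of order $\min\{1/\delta,\sqrt n\}$, even when the seller knows where the kinks are.
\end{enumerate}
The main tool for both the upper and the lower bounds is a comparison lemma that locates the marginal value of inventory in the dynamic program of Gallego and van Ryzin \cite{gvr} without requiring smoothness.

\section{Literature Review}

With known demand, a fixed price loses $O(\sqrt n)$ \cite{gvr}. For smooth demand, Jasin \cite{jasin} reduces the loss to $O(\log n)$ by re-solving, and Wang and Wang \cite{ww} show that re-solving is within a constant of the optimal policy. With unknown demand and posted prices, the regret bound of Besbes and Zeevi \cite{bz} was improved to $O^*(n^{-1/2})$ in \cite{wdy}, and Lei, Jasin and Sinha \cite{ljs} removed the logarithms. Ao, Jiang and Simchi-Levi \cite{ajs} study how offline information can lower this rate.

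The value of observing reservation prices has mostly been studied for unlimited supply. Segal \cite{segal} compares bidding with sequential price experiments. Huang, Mansour and Roughgarden \cite{hmr} show that about $\epsilon^{-3/2}$ observed values are necessary and sufficient for an $\epsilon$-optimal price under a monotone hazard rate. This is the exponent $2/3$ of cube-root asymptotics \cite{kp}, and our smooth lower bound uses the same kind of perturbation. Recently, Dai, Lin and Slivkins \cite{dls} gave minimax and instance-wise regret bounds under full feedback, nearly matched them with menus of size two, and showed that posted prices are polynomially worse for several classes. As far as we know, none of this work treats a limited stock sold over time, which is what produces the last three rows of Table \ref{table:rates}.

In online linear programming, customers pay their bids. Agrawal, Wang and Ye \cite{awy} obtain the rate quoted above, and Li and Ye \cite{ly} obtain nearly logarithmic loss under smoothness. In that literature, kinks correspond to degeneracy, and benchmarks tighter than the deterministic one are used \cite{ag,bw,vbg}. The work closest to our algorithm is that of Besbes, Kanoria and Kumar \cite{bkk} and of Jiang, Ma and Zhang \cite{jmz}. They move a re-solved control onto a nearby point of degeneracy, whose position is known. We borrow this idea. In our problem the point is an unknown discontinuity of a density, as in Chernoff and Rubin \cite{cr}, and it may be too faint to detect. The rate $n^{-3/4}$ comes from weighing the cost of locating it against the cost of ignoring it.

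\section{Problem Formulation}

\subsection{Model and Assumptions}

We use the equivalent scaling noted in \cite{wdy} in which time is stretched. The problem of size $n$ has season $[0,n]$ and initial inventory $\lfloor nx\rfloor$. Prices lie in $[\lo,\hi]\subset(0,\infty)$. A cut-off price $p_\infty$ produces no sales, and it must be used once the inventory is gone.

Customers arrive as a Poisson process with independent reservation prices, and those willing to pay $p$ arrive at rate $\lambda(p)$. Reservation prices above $\hi$ are recorded as $\hi$, and customers below $\lo$ are ignored. This does not weaken our lower bounds, since the unrecorded details can be given the same distribution under every $\lambda$. A customer arriving at time $t$ buys if her reservation price is at least the current price $p(t)$, and she pays $p(t)$.

A {\it post-price policy} chooses $p(t)$ from the sales before $t$. A {\it bidding policy} also sees the reservation prices of all customers who arrived before $t$. Policies may randomize. Since a customer's bid does not affect the price she faces, bidding truthfully is optimal for her \cite{bdm}.

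The function $\lambda$ is decreasing, with inverse $\gamma$, and the revenue rate $r(q)=q\gamma(q)$ is concave on the range of $\lambda$. We further assume the following.

\medskip
{\noindent\bf Assumption 1.} For positive constants $M,K,m_L,m_U$ and $\delta$:
\begin{enumerate}
\item $\lambda\le M$, and both $\lambda$ and $\gamma$ are $K$-Lipschitz;
\item $[\lo,\hi]$ can be partitioned into intervals of length at least $\delta$ such that $r''(\lambda(p))$ exists and lies in $[-m_L,-m_U]$ whenever $p$ is interior to one of them.
\end{enumerate}
We write $\Gamma_\delta$ for this class. The interior points of the partition are the {\it kinks}. A kink at price $\theta$, with $a=\lambda(\theta)$, has marginal revenues $\mu^+=r'(a-)$ and $\mu^-=r'(a+)$, and its {\it size} is $\sigma=\mu^+-\mu^-\ge0$. The demand functions of \cite{wdy} are those without kinks.

Let $p^u$ maximize $p\lambda(p)$ and put $q^u=\lambda(p^u)$. Given a fixed $\eta>0$, we call the inventory {\it scarce} if
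\[
\lambda(\hi)+\eta\le x\le q^u-\eta .
\]
Throughout, $C$ and $c$ are positive constants depending only on $M,K,m_L,m_U,\lo,\hi$ and $\eta$. They do not depend on $\delta$ or on the sizes of the kinks.

\subsection{Minimax Regret Objective}

Let $J_n^\pi$ be the expected revenue of a policy $\pi$, and let $J_n^*$ be the largest expected revenue when $\lambda$ is known. The {\it loss} and the {\it regret} are
\[
L_n^\pi(\lambda)=J_n^*-J_n^\pi,\qquad R_n^\pi(\lambda)=L_n^\pi(\lambda)/J_n^* .
\]
For fixed $x$, the revenue $J_n^*$ has order $n$, so we state our bounds for the loss. We seek policies that minimize its supremum over a class of demand functions.

The benchmark in \cite{wdy} is the deterministic bound $J_n^D\ge J_n^*$. It equals $nr(q^D)$ when $q^D=\min\{x,q^u\}$ lies in the range of $\lambda$. Our lower bounds therefore hold for that benchmark too. Corollary \ref{cor:smooth} transfers the upper bound to it when there are no kinks.

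\section{Main Results: Window Pricing Algorithm}

\subsection{Preliminary Ideas}

Suppose that selling a unit has opportunity cost $\mu$. Define
\[
g_\mu(p)=(p-\mu)\lambda(p),\qquad g_\mu(p_\infty)=0,\qquad H(\mu)=\max_p g_\mu(p),\qquad \ell_\mu(p)=H(\mu)-g_\mu(p).
\]
The function $H$ is convex, nonincreasing and $M$-Lipschitz, and $H(\hi)=0$. Since $r$ is strongly concave, for $\mu\le\hi$ the maximum is attained at a unique $p_\mu\in[\lo,\hi]$. The rate $q_\mu=\lambda(p_\mu)$ is continuous and nonincreasing in $\mu$, with $q_0=q^u$ and $q_{\hi}=\lambda(\hi)$.

The dynamic program of \cite{gvr}, with $i$ units and time $s$ remaining, is
\[
\partial_sV(i,s)=H(\Delta(i,s)),\qquad \Delta(i,s)=V(i,s)-V(i-1,s),\qquad V(i,0)=V(0,s)=0 .
\]
We set $\Delta(i,s)=\hi$ for $i\le0$. Let $I_t$ denote the inventory at time $t$. The following identity is standard.

\begin{lemma}\label{lem:identity}
We have $J_n^*=V(I_0,n)$, and every bidding policy satisfies
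\[
L_n^\pi(\lambda)=E\int_0^n\ell_{\Delta(I_t,n-t)}(p(t))\,dt .
\]
\end{lemma}

{\noindent\bf Proof.} The revenue collected so far plus $V(I_t,n-t)$ is a bounded process with drift $g_\Delta(p(t))-H(\Delta)=-\ell_\Delta(p(t))$, where $\Delta=\Delta(I_t,n-t)$. The drift is never positive, and it vanishes for the policy that maximizes $g_\Delta$. $\Box$

\medskip
Here is the intuition for the exponent. In the middle of the season, the price that would exactly clear the stock is uncertain by about $n^{-1/2}$. If a kink lies within this distance, a fully informed seller stays at the kink until she knows in which direction to correct her sales. Ignoring a kink of size $\sigma$ costs about $\sigma n^{-1/2}$ per unit of time. On the other hand, $n$ bids locate the kink to within $1/(\sigma^2n)$, so using the estimated kink costs about $1/(\sigma n)$. The two costs agree at $\sigma=n^{-1/4}$.

\subsection{Window Pricing Algorithm}

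Write $D_n=\min\{1/\delta,\sqrt n\}$. Our upper bounds are as follows.

\begin{theorem}\label{th:upper}
Let $\pi$ be the bidding policy generated by Algorithm WPA. For all $n\ge3$, $x>0$, $\delta>0$ and $\lambda\in\Gamma_\delta$:
\begin{enumerate}[(a)]
\item $L_n^\pi(\lambda)\le C\left(n^{1/3}+D_n\log n\right)$.
\item If the inventory is scarce, then $L_n^\pi(\lambda)\le C\left(n^{1/4}(\log n)^{3/4}+D_n\log n\right)$.
\item If the inventory is scarce and $\lambda$ has at most one kink, of size $\sigma\ge0$, then
\[
L_n^\pi(\lambda)\le C(\log n)^2\left(\min\{\sigma\sqrt n,1/\sigma\}+D_n\right).
\]
\end{enumerate}
\end{theorem}

In \cite{wdy} the deterministic optimal price is taken to be interior. With a uniform version of that condition, part (a) holds for their notion of regret.

\begin{corollary}\label{cor:smooth}
If $\lambda$ has no kinks and $\lambda(\hi)+\eta\le q^D\le\lambda(\lo)-\eta$, then $1-J_n^\pi/J_n^D\le Cn^{-2/3}$.
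\end{corollary}

The corollary is proved in Appendix \ref{app:cor}. The algorithm uses one constant $A\ge1$, chosen large enough in terms of $M,K,\lo$ and $\hi$. Ties are broken in favor of the highest price.

\noindent\hrulefill

{\noindent\bf Algorithm WPA (Window Pricing Algorithm):}

\smallskip
\noindent At each time $t\in(0,n)$ with $I=I_{t-}\ge1$, put $s=n-t$ and do the following.

\smallskip
{\noindent\bf Step 1. Estimate:}
\begin{enumerate}[(a)]
\item Let $\hat\lambda(p)$ be the number of earlier bids that are at least $p$, divided by $t$.
\item Let $\hat p^u$ maximize $p\hat\lambda(p)$.
\item Let $\hat p^c$ be the highest price with $\hat\lambda(p)\ge I/s$, or $\lo$ if there is none.
\end{enumerate}
{\noindent\bf Step 2. Open a window:} Put $w=A\sqrt{\log n/\min\{t,s\}}$ and $p^\pm=\hat p^c\pm2w$.

\smallskip
{\noindent\bf Step 3. Choose a price in the window:}
\begin{enumerate}[(a)]
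\item If $p^+\ge\hi$, put $\tilde p=\hi$. Otherwise, if $p^-\le\lo$, put $\tilde p=\lo$.
\item In the remaining case, let $\hat\mu$ solve
\begin{equation}\label{indifferent}
(p^--\hat\mu)\hat\lambda(p^-)=(p^+-\hat\mu)\hat\lambda(p^+),
\end{equation}
taking $\hat\mu=0$ if $\hat\lambda(p^-)=\hat\lambda(p^+)$. Let $\tilde p$ maximize $(p-\hat\mu)\hat\lambda(p)$ over $[p^-,p^+]$.
\end{enumerate}
{\noindent\bf Step 4. Set the price:} Use $p(t)=\max\{\hat p^u,\tilde p\}$.

\noindent\hrulefill

\medskip
Step 4 follows the rule of \cite{bz,wdy} that the seller should charge the larger of the revenue-maximizing price and the stock-clearing price. Step 3 adjusts the latter. It finds the opportunity cost at which the two ends of the window look equally good, and then picks the price that looks best at that cost. If the window contains a visible kink, this cost lies between the two marginal revenues, so the chosen price is close to the kink. If it contains none, every price in the window loses only $O(w^2)$ per unit of time. The algorithm never has to decide which case it is in.

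\section{Proof of Theorem \ref{th:upper}}

By Lemma \ref{lem:identity}, we need to locate the marginal value $\Delta$ and show that our price is nearly optimal for it. Two routine estimates are left to the Appendix. We start with the comparison lemma. It rests on the observation that $\Delta$ obeys a monotone scheme for a conservation law, a setting in which comparison arguments are classical \cite{cm}.

\begin{lemma}\label{lem:compare}
Let $\mu\in[0,\hi]$ and $0\le s_0\le s$, let $N$ be Poisson with mean $q_\mu(s-s_0)$, and let $\psi:\mathbb Z\to\mathbb R$ be bounded and nonincreasing.
\begin{enumerate}[(a)]
\item If $\psi(j)\le\min\{\mu,\Delta(j,s_0)\}$ for all $j$, then $\Delta(i,s)\ge E\psi(i-N)$ for all $i$.
\item If $\psi(j)\ge\max\{\mu,\Delta(j,s_0)\}$ for all $j$, then $\Delta(i,s)\le E\psi(i-N)$ for all $i$.
\end{enumerate}
\end{lemma}

{\noindent\bf Proof.} Since $H(\hi)=0$, for every $i\ge1$ we have
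\begin{equation}\label{ode}
\partial_s\Delta(i,s)=H(\Delta(i,s))-H(\Delta(i-1,s)).
\end{equation}
The function $U_i(s)=E\psi(i-N)$ is nonincreasing in $i$ and satisfies $U_i'=q_\mu(U_{i-1}-U_i)$. Also, $-q_\mu$ is a subgradient of $H$ at $\mu$.

In case (a) we have $U_i\le U_{i-1}\le\mu$, so convexity gives $U_i'\le H(U_i)-H(U_{i-1})$. The claim $U_i\le\Delta(i,\cdot)$ is clear for $i\le0$. If it holds for $i-1$, then $U_i'\le H(U_i)-H(\Delta(i-1,\cdot))$ because $H$ is nonincreasing. Thus $U_i$ is a subsolution of the scalar Lipschitz equation (\ref{ode}), and it starts below $\Delta(i,s_0)$. Hence the claim holds for $i$.

In case (b) we have $\mu\le U_i\le U_{i-1}$, and $U_i\ge\hi$ for $i\le0$. The same induction applies with the inequalities reversed. $\Box$

\medskip
Taking $s_0=0$, where $\Delta(j,0)=\hi\,{\bf 1}\{j\le0\}$, we obtain
\begin{equation}\label{sandwich}
\mu P(N\ge i)\le\Delta(i,s)\le\mu+(\hi-\mu)P(N\ge i),\qquad N\sim\mbox{Poisson}(q_\mu s).
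\end{equation}
In particular $0\le\Delta\le\hi$. By Bernstein's inequality there is a constant $C_0$, depending only on $M$, such that for $s\ge\log n$ and $\mu\in[0,\hi]$,
\begin{equation}\label{tails}
\begin{aligned}
i\le q_\mu s-C_0\sqrt{s\log n}&\quad\Longrightarrow\quad\Delta(i,s)\ge\mu-\hi/n,\\
i\ge q_\mu s+C_0\sqrt{s\log n}&\quad\Longrightarrow\quad\Delta(i,s)\le\mu+\hi/n.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:locate}
Let $s\ge\log n$ and $\epsilon=C_0\sqrt{\log n/s}$, and let $y$ be the point of $[\lambda(\hi),\lambda(\lo)]$ nearest to $i/s$. There is $\nu\in[-C,\hi]$ with
\[
|q_\nu-y|\le\epsilon\qquad\mbox{and}\qquad|\Delta(i,s)-\max\{\nu,0\}|\le\hi/n .
\]
\end{lemma}

{\noindent\bf Proof.} Note that $y\le i/s$ unless $y=\lambda(\hi)$, and $y\ge i/s$ unless $y=\lambda(\lo)$.

If $q^u\le y-\epsilon$, then (\ref{tails}) with $\mu=0$ gives $\Delta(i,s)\le\hi/n$. Take $\nu=r'(y-)\le0$, for which $q_\nu=y$.

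Otherwise, the set of $\mu\in[0,\hi]$ with $|q_\mu-y|\le\epsilon$ is a nonempty interval $[\mu_1,\mu_2]$. Either $\mu_1=0$ or $q_{\mu_1}=y+\epsilon$, and in both cases $\Delta(i,s)\ge\mu_1-\hi/n$. Either $\mu_2=\hi$ or $q_{\mu_2}=y-\epsilon$, and in both cases $\Delta(i,s)\le\mu_2+\hi/n$. Let $\nu$ be the point of $[\mu_1,\mu_2]$ nearest to $\Delta(i,s)$. $\Box$

\medskip
Next we record what the bids reveal. At time $t$, write $e=\hat\lambda-\lambda$ and $b=(\log n)/t$. The advantage of bidding is that increments of $e$ over short price intervals are much smaller than $e$ itself.

\begin{lemma}\label{lem:estimates}
There are a constant $C_1$, depending only on $M,K,\lo,\hi$, and an event $G$ of probability at least $1-1/n$ on which, for all $t\in[\log n,n]$ and all prices $p,p'$,
\begin{equation}\label{good}
|e(p)|\le C_1\sqrt b,\qquad|e(p)-e(p')|\le C_1\left(\sqrt{b|p-p'|}+b\right).
\end{equation}
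Moreover, $E\,\ell_0(\hat p^u)\le Ct^{-2/3}$ for every $t$.
\end{lemma}

{\noindent\bf Proof.} See Appendix \ref{app:estimates}. $\Box$

\medskip
Now fix a time with $\min\{t,s\}\ge\log n$ and $I\ge1$, suppose that $G$ holds, and take $y$ and $\nu$ from Lemma \ref{lem:locate} with $i=I$. The definition of $\hat p^c$ and (\ref{good}) give $|\lambda(\hat p^c)-y|\le C_1\sqrt b$. Hence, for $A\ge K(C_0+C_1)$,
\begin{equation}\label{inner}
|p_\nu-\hat p^c|\le w,\qquad|\lambda(\tilde p)-y|\le Cw,\qquad b\le(w/A)^2 .
\end{equation}
The next lemma shows that $\tilde p$ is nearly optimal for the cost $\nu$, although the algorithm does not know $\nu$.

\begin{lemma}\label{lem:window}
We always have $\ell_\nu(\tilde p)\le Cw$. If $4w<\delta$, then
\[
\ell_\nu(\tilde p)\le C\left(w^2+\min\{\sigma w,\,b/\sigma\}\right),
\]
where $\sigma$ is the size of the kink in $[p^-,p^+]$, and $\sigma=0$ if there is none.
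\end{lemma}

{\noindent\bf Proof.} The first bound holds because $g_\nu$ is Lipschitz and $|\tilde p-p_\nu|\le3w$.

Let $4w<\delta$. The window then contains at most one point that is a kink or an endpoint of $[\lo,\hi]$. Suppose that no kink lies on the closed segment between $p_\nu$ and $\tilde p$. If $p_\nu$ is an endpoint, Step 3(a) gives $\tilde p=p_\nu$. Otherwise $r'(q_\nu)=\nu$, and Taylor's theorem gives $\ell_\nu(\tilde p)\le Cw^2$.

It remains to treat a kink $\theta$ on that segment, in which case Step 3(b) is used. We assume $p_\nu\le\theta\le\tilde p$; the opposite order is handled by exchanging the roles of the two sides. Put $a=\lambda(\theta)$ and $d=\tilde p-\theta\le4w$. For every real $\mu$ and every $p$ in the window,
\begin{equation}\label{tent}
g_\mu(\theta)-g_\mu(p)=O(w^2)+
\begin{cases}(\mu^+-\mu)(a-\lambda(p)),&p\ge\theta,\\(\mu-\mu^-)(\lambda(p)-a),&p\le\theta.\end{cases}
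\end{equation}
Since $\ell_\nu(\theta)\le Cw^2$ and $\nu\ge\mu^--Cw$, this gives
\begin{equation}\label{first}
\ell_\nu(\tilde p)\le C(w^2+\sigma d).
\end{equation}
As $d\le4w$, it suffices to prove that $\sigma d\le C(w^2+b/\sigma)$.

For $A$ large enough, (\ref{good}) and (\ref{inner}) imply $\hat\lambda(p^-)-\hat\lambda(p^+)\ge2w/K$, and so $|\hat\mu|\le C$. Let $\hat g(p)=(p-\hat\mu)\hat\lambda(p)$. For $p,p'$ in the window, (\ref{good}) then yields
\begin{equation}\label{increment}
\left|(\hat g-g_{\hat\mu})(p)-(\hat g-g_{\hat\mu})(p')\right|\le C\left(\sqrt{b|p-p'|}+w^2\right).
\end{equation}
Put $\alpha=\lambda(p^-)-a$ and $\beta=a-\lambda(p^+)$. Then $4w/K\le\alpha+\beta\le4Kw$. Also $\alpha\ge w/K$, because $\theta\ge p_\nu\ge p^-+w$. Applying (\ref{tent}) and (\ref{increment}) to the equality (\ref{indifferent}), we get
\[
\left|(\mu^+-\hat\mu)(\alpha+\beta)-\sigma\alpha\right|=\left|(\mu^+-\hat\mu)\beta-(\hat\mu-\mu^-)\alpha\right|\le C\left(\sqrt{bw}+w^2\right).
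\]
Therefore
\[
\mu^+-\hat\mu\ge\frac{\sigma}{4K^2}-C\left(\sqrt{b/w}+w\right).
\]
Applying (\ref{tent}) and (\ref{increment}) to the inequality $\hat g(\tilde p)\ge\hat g(\theta)$, we get
\[
(\mu^+-\hat\mu)(a-\lambda(\tilde p))\le C\left(\sqrt{bd}+w^2\right).
\]
We have $d/K\le a-\lambda(\tilde p)\le Kd$ and $d\sqrt{b/w}\le2\sqrt{bd}$. The last two displays thus give
\[
\sigma d\le C\left(\sqrt{bd}+w^2\right)\le\frac{\sigma d}{2}+C\left(\frac b\sigma+w^2\right),
\]
which proves the lemma. $\Box$

\medskip
Taking the maximum in Step 4 costs no more than the error in $\hat p^u$.

\begin{lemma}\label{lem:max}
With $\mu=\max\{\nu,0\}$ and $p=\max\{\hat p^u,\tilde p\}$, we have $\ell_\mu(p)\le\ell_\nu(\tilde p)+\ell_0(\hat p^u)$.
\end{lemma}

{\noindent\bf Proof.} If $p\ge p_\mu$, then for every $\nu'\le\mu$,
\[
\ell_{\nu'}(p)\ge g_{\nu'}(p_\mu)-g_{\nu'}(p)=\ell_\mu(p)+(\mu-\nu')(q_\mu-\lambda(p))\ge\ell_\mu(p).
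\]
Use $\nu'=\nu$ if $p=\tilde p$, and $\nu'=0$ otherwise. If $p<p_\mu$, then $\ell_\mu(p)\le\min\{\ell_\mu(\tilde p),\ell_\mu(\hat p^u)\}$, because $\ell_\mu$ is nonincreasing on $[\lo,p_\mu]$. The claim follows since $\mu\in\{\nu,0\}$. $\Box$

\medskip
When the inventory is scarce, $\hat p^u$ is almost never relevant.

\begin{lemma}\label{lem:scarce}
If the inventory is scarce, then $I\ge1$, $p(t)=\tilde p$ and $\nu>0$ hold outside a set of times of expected length at most $C\log n$.
\end{lemma}

{\noindent\bf Proof.} See Appendix \ref{app:scarce}. $\Box$

\medskip
We can now add up the losses in Lemma \ref{lem:identity}. The integrand is bounded, and it vanishes when $I_t=0$. The complement of $G$ and the times with $\min\{t,s\}<\log n$ therefore contribute $O(\log n)$. Since $\ell_\mu(p)$ is Lipschitz in $\mu$, replacing $\Delta$ by $\max\{\nu,0\}$ costs $O(1)$ in total. Over $[\log n,n-\log n]$, the terms in Lemma \ref{lem:window} satisfy
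\[
\int w\,{\bf 1}\{4w\ge\delta\}\,dt\le CD_n\log n,\qquad\int w^2dt\le C(\log n)^2,
\]
and, whichever kink is in the window,
\[
\int\min\{\sigma w,b/\sigma\}\,dt\le\int\sqrt{wb}\,dt\le Cn^{1/4}(\log n)^{3/4}.
\]
By Lemma \ref{lem:estimates}, the term $\ell_0(\hat p^u)$ in Lemma \ref{lem:max} contributes at most $Cn^{1/3}$. This proves (a). If the inventory is scarce, Lemma \ref{lem:scarce} replaces that contribution by $C\log n$, which proves (b). If there is only one kink, then
\[
\int\min\{\sigma w,b/\sigma\}\,dt\le C\min\left\{\sigma\sqrt{n\log n},\ (\log n)^2/\sigma\right\},
\]
which proves (c). $\Box$

\section{Lower Bound Examples}

In this section we show that every term in Theorem \ref{th:upper} is needed, up to logarithms, and that posted prices cannot match it.

\begin{theorem}\label{th:lower}{\bf (Lower bound examples)}
Let $[\lo,\hi]=[1,5/2]$, $x=1$, $(M,K,m_L,m_U)=(3,3,5,1)$ and $\eta=1/5$. There are constants $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$.
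\begin{enumerate}[(a)]
\item Every bidding policy has $L_n^\pi(\lambda)\ge cn^{1/3}$ for some $\lambda$ satisfying the conditions of Corollary \ref{cor:smooth}.
\item Let $(\log n)^3/\sqrt n\le\sigma\le1/4$, and let $\Lambda_\sigma$ consist of the piecewise linear $\lambda\in\Gamma_{1/4}$ with scarce inventory and one kink, of size in $[\sigma/2,\sigma]$. Then
\[
\sup_{\lambda\in\Lambda_\sigma}L_n^\pi(\lambda)\ge
\begin{cases}c\min\{\sigma\sqrt n,1/\sigma\}&\mbox{for every bidding policy},\\ c\,\sigma\sqrt n&\mbox{for every post-price policy}.\end{cases}
\]
\item Let $0<\delta\le1/4$. Every bidding policy has $L_n^\pi(\lambda)\ge cD_n$ for some piecewise linear $\lambda\in\Gamma_\delta$ with scarce inventory and at most two kinks.
\end{enumerate}
\end{theorem}

Taking $\sigma=n^{-1/4}$ in (b), we see that up to logarithms the minimax loss of bidding over $\Gamma_\delta$ is $n^{1/3}+D_n$ in general and $n^{1/4}+D_n$ under scarcity. Taking $\sigma=1/4$ gives the lower bound $c\sqrt n$ for posted prices. Appendix \ref{app:post} supplies the matching post-price upper bound, which completes Table \ref{table:rates}.

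Each example is a pair $\lambda_1,\lambda_2$ that is hard to tell apart and for which no price is good under both. In (b) the two functions have their kinks at different prices. In (c) they have the same two kinks, but the level of demand decides which kink is the right one.

\subsection{A Two-Point Bound}

Let $\mathcal K_t$ be the Kullback--Leibler divergence between the laws $P_1$ and $P_2$ of the seller's observations up to time $t$. The likelihood formula for point processes \cite{bremaud}, together with $u\log(u/v)-u+v\le(u-v)^2/v$, gives
\begin{align}
\mathcal K_t&\le t\sup_{p\in[\lo,\hi]}\frac{(\lambda_1(p)-\lambda_2(p))^2}{\lambda_2(p)}&&\mbox{for posted prices},\label{klpost}\\
\mathcal K_t&\le t\left(\int_{\lo}^{\hi}\frac{(\lambda_1'-\lambda_2')^2}{|\lambda_2'|}\,dp+\frac{(\lambda_1(\hi)-\lambda_2(\hi))^2}{\lambda_2(\hi)}\right)&&\mbox{for bids}.\label{klbid}
\end{align}
All denominators in our examples are at least $1/5$.

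Suppose that $\mathcal K_t\le1/8$, so that the total variation distance is at most $1/4$ by Pinsker's inequality. If $X_1,X_2\ge0$ are determined by the history up to time $t$, then
\begin{equation}\label{lecam}
P_1(X_1+X_2\ge B)\ge3/4\quad\Longrightarrow\quad E_1X_1+E_2X_2\ge B/4,
\end{equation}
because $P_1(X_1\ge B/2)+P_2(X_2\ge B/2)\ge1/2$.

Call a state $(i,s)$ {\it balanced} if $n/2\le s\le n$ and $|i-s|\le\sqrt n$. Write $\ell^j(p)$ for $\ell_{\Delta(i,s)}(p)$ computed under $\lambda_j$. A policy may steer away from the balanced states, so the next lemma also charges it for doing so.

\begin{lemma}\label{lem:twopoint}
Suppose that in every balanced state and for every price, including $p_\infty$,
\begin{equation}\label{conflict}
\ell^1(p)+\ell^2(p)\ge\kappa\left(d+|\lambda_1(p)-1|\right).
\end{equation}
If $t_1\le n/48$ and $\mathcal K_{t_1}\le1/8$, then $L_n^\pi(\lambda_1)+L_n^\pi(\lambda_2)\ge\frac\kappa4\min\{dt_1,\sqrt n/2\}$.
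\end{lemma}

{\noindent\bf Proof.} Let $\tau$ be the smaller of $t_1$ and the exit time from the balanced states, and put $X_j=\int_0^\tau\ell^j(p(t))dt$. By Lemma \ref{lem:identity}, $L_n^\pi(\lambda_j)\ge E_jX_j$. Under $P_1$,
\[
I_t-(n-t)=\int_0^t(1-\lambda_1(p(u)))\,du-Z_t,
\]
where $Z$ is a martingale with $E_1Z_{t_1}^2\le3t_1$. By Doob's inequality, $\sup_{t\le t_1}|Z_t|<\sqrt n/2$ with probability at least $3/4$. On this event, either $\tau=t_1$ or $\int_0^\tau|\lambda_1(p(u))-1|du\ge\sqrt n/2$. Now apply (\ref{conflict}) and (\ref{lecam}). $\Box$

\subsection{One Kink}

For $0<d\le n^{-1/2}$, let
\[
\lambda_1(p)=3-p-\sigma(p-2)^+,\qquad\lambda_2(p)=3-p-\sigma(p-2-d)^+ .
\]
On a linear piece we have $r'=p+\lambda/\lambda'$ and $r''=2/\lambda'$. The kinks are at the rates $a_1=1$ and $a_2=1-d$, and their sizes are $a_j\sigma/(1+\sigma)$. Also $q^u=3/2$ and $\lambda_j(\hi)\le1/2$. Hence both functions belong to $\Lambda_\sigma$ for large $n$.

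The key point is that the marginal value lies well inside the jump of $r'$, however faint the kink is within our range of $\sigma$.

\begin{lemma}\label{lem:inside}
For either function, every balanced state and all large $n$,
\[
\mu^-+c\sigma\le\Delta(i,s)\le\mu^+-c\sigma .
\]
\end{lemma}

{\noindent\bf Proof.} Let $a$ be the rate at the kink, and put $s_0=n/\log n$ and $m=\sqrt n\log n$. Note that $\sqrt{s_0\log n}=\sqrt n$. Apply (\ref{tails}) at $s_0$ with the four costs $\mu^+$, $\mu^-$, $r'(a+2m/s_0)$ and $r'(a-2m/s_0)$. With $\xi=C(\log n)^2/\sqrt n$, this gives
\[
\begin{aligned}
\Delta(j,s_0)&\ge\mu^+-\xi\quad\mbox{if }j\le as_0-C_0\sqrt n,&\qquad\Delta(j,s_0)&\ge\mu^--\xi\quad\mbox{if }j\le as_0+m,\\
\Delta(j,s_0)&\le\mu^-+\xi\quad\mbox{if }j\ge as_0+C_0\sqrt n,&\qquad\Delta(j,s_0)&\le\mu^++\xi\quad\mbox{if }j\ge as_0-m.
\end{aligned}
\]
We may therefore use Lemma \ref{lem:compare}(a) with $\mu=\mu^+$ and
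\[
\psi(j)=(\mu^--\xi){\bf 1}\{j\le as_0+m\}+(\mu^+-\mu^-){\bf 1}\{j\le as_0-C_0\sqrt n\},
\]
and Lemma \ref{lem:compare}(b) with $\mu=\mu^-$ and
\[
\psi(j)=\mu^++\xi-(\mu^+-\mu^-){\bf 1}\{j\ge as_0+C_0\sqrt n\}+\hi\,{\bf 1}\{j<as_0-m\}.
\]
In both cases $N$ is Poisson with mean $a(s-s_0)\in[n/4,n]$, and
\[
i-N-as_0=(i-as)-(N-EN),\qquad|i-as|\le2\sqrt n .
\]
By the central limit theorem, each of the events $i-N\le as_0-C_0\sqrt n$ and $i-N\ge as_0+C_0\sqrt n$ has probability at least a constant $c'>0$. By Bernstein's inequality, $|i-N-as_0|>m$ has probability at most $1/n$. Thus both $\Delta(i,s)-\mu^-$ and $\mu^+-\Delta(i,s)$ are at least $c'\sigma/2-\xi-\hi/n$. The lemma follows because $\xi\le C\sigma/\log n$. $\Box$

\medskip
By concavity of $r$, Lemma \ref{lem:inside} gives $\ell^j(p)\ge c\sigma|\lambda_j(p)-a_j|$. This also holds at $p_\infty$, since the price at the kink exceeds $\mu^+$. Moreover,
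\[
|\lambda_1(p)-a_1|+|\lambda_2(p)-a_2|\ge d
\]
for every price, because both slopes have absolute value at least $1$. So (\ref{conflict}) holds with $\kappa=c\sigma$.

The two demand functions differ by at most $\sigma d$, and their derivatives differ by $\sigma$ on an interval of length $d$. Hence $\mathcal K_t\le Ct\sigma^2d^2$ for posted prices and $\mathcal K_t\le Ct\sigma^2d$ for bids. Choose
\[
d=n^{-1/2}\quad\mbox{for posted prices},\qquad d=\min\{n^{-1/2},1/(\sigma^2n)\}\quad\mbox{for bids}.
\]
Lemma \ref{lem:twopoint} applies with $t_1=cn$ and gives a loss of at least $c\sigma dn$. This proves (b).

\subsection{Two Kinks}

Let $d_0$ be a small absolute constant. If $\delta>d_0$, then (c) follows from (b). Otherwise put $d=\max\{\delta,n^{-1/2}\}$, which is at most $d_0$ for large $n$, and let
\[
\lambda_0(p)=3-p-\tfrac14(p-2)^+-\tfrac14(p-2-d)^+,\qquad\lambda_1=\lambda_0+100d,\qquad\lambda_2=\lambda_0-100d .
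\]
Both $\lambda_1$ and $\lambda_2$ lie in $\Gamma_\delta$, and the inventory is scarce. Up to $O(d)$, their marginal revenues are $1$ just below the price $2$, $6/5$ between the kinks, and $4/3$ just above the price $2+d$.

In a balanced state, $\lambda_1(2+d)s\ge i+48\sqrt n$ and $\lambda_2(2)s\le i-48\sqrt n$. Apply (\ref{sandwich}) with the cost $\mu^+$ of the upper kink under $\lambda_1$, and with the cost $\mu^-$ of the lower kink under $\lambda_2$. By Chebyshev's inequality, the relevant Poisson tails are below $10^{-3}$. Therefore, for $d_0$ small enough,
\[
\Delta(i,s)\ge1.3\quad\mbox{under }\lambda_1,\qquad\Delta(i,s)\le1.1\quad\mbox{under }\lambda_2 .
\]
The marginal revenues are at most $1.25$ at prices below $2+d$, and at least $1.15$ at prices above $2$. It follows that
\[
\ell^1(p)\ge\tfrac1{20}(2+d-p)^+,\qquad\ell^2(p)\ge\tfrac1{20}(p-2)^+,\qquad\ell^2(p_\infty)\ge\tfrac12 .
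\]
For $p\in[\lo,\hi]$, the sum $\ell^1(p)+\ell^2(p)$ is thus at least $\frac1{20}\max\{d,|p-2|\}$, while $|\lambda_1(p)-1|\le100d+\frac32|p-2|$. So (\ref{conflict}) holds with a constant $\kappa$.

By (\ref{klbid}), $\mathcal K_t\le Ctd^2$. Lemma \ref{lem:twopoint} with $t_1=c/d^2$ gives a loss of at least $c/d=cD_n$. This proves (c).

\subsection{No Kinks}

Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=0$ and $\varphi'(0)=1$. For $h=n^{-1/3}$ and a small constant $\beta$, let
\[
\lambda_{1,2}(p)=\frac{3-p}{2}\pm\beta h^2\varphi\left(\frac{p-3/2}{h}\right).
\]
These functions are within $O(\beta)$ of $(3-p)/2$ in the $C^2$ norm, so they satisfy the conditions of Corollary \ref{cor:smooth}. The revenue $f_j(p)=p\lambda_j(p)$ has $-2\le f_j''<0$ and $f_{1,2}'(3/2)=\pm3\beta h/2$. Hence $\max f_1-f_1(p)\ge\beta^2h^2/2$ for $p\le3/2$, and $\max f_2-f_2(p)\ge\beta^2h^2/2$ for $p\ge3/2$ and for $p_\infty$.

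Put $X_j=\int_0^n(\max f_j-f_j(p(t)))dt$, so that $X_1+X_2\ge\beta^2n^{1/3}/2$. By (\ref{klbid}), $\mathcal K_n\le C\beta^2nh^3\le1/8$. Finally, $q^u\le4/5<x$, so charging $p^u$ throughout shows that $J_n^*\ge n\max f_j-C$. Thus $L_n^\pi(\lambda_j)\ge E_jX_j-C$, and (\ref{lecam}) proves (a). This completes the proof of Theorem \ref{th:lower}. $\Box$

\medskip
{\noindent\bf Remark.} The lower bound in \cite{wdy} uses ample inventory and a price at which all the demand curves cross. The examples for (b) and (c) depend instead on the inventory constraint and on the randomness of future sales. Each is a piecewise linear family with one unknown parameter. So for scarce inventory and kinked demand, the other conclusion of \cite{wdy} extends to bidding: the worst parametric families are as hard as the whole non-parametric class.

\section{Conclusion and Future Work}

We have determined, up to logarithms, how far reservation prices improve on the regret $n^{-1/2}$ of posted prices. They improve it to $n^{-2/3}$ in general and to $n^{-3/4}$ under scarcity, provided that any kinks are well separated. They give no polynomial improvement when kinks can cluster.

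Some questions remain open. Under scarcity, our upper and lower bounds for separated kinks differ by a factor $(\log n)^{3/4}$. Lemma \ref{lem:compare} relies on the ordering of inventory levels, and we do not know a substitute for it when there are several resources. It would also be useful to know whether the menus of size two in \cite{dls} can attain our rates without full bids.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:estimates}}\label{app:estimates}

Consider the sets $[0,t)\times[p,p')$ and $[0,t)\times[p,\hi]$ of arrival times and bids. First restrict $t$ to integers, and $p,p'$ to a grid of mesh at most $1/n$ that contains $\lo$ and $\hi$. This leaves $O(n^3)$ sets. By Bernstein's inequality, with probability at least $1-1/n$ the number of customers in each of them differs from its mean $m$ by at most $C(\sqrt{m\log n}+\log n)$. Every other set of these forms lies between two grid sets whose means differ by at most $M+2K$. The bound therefore extends to all of them, and dividing by $t$ gives (\ref{good}).

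For the last claim, let $S(p)=p\,e(p)-p^ue(p^u)$. The choice of $\hat p^u$ gives $\ell_0(\hat p^u)\le S(\hat p^u)$. On each side of $p^u$, the process $e(p)-e(p^u)$ has independent centered increments and variance at most $K|p-p^u|/t$. Also $Ee(p^u)^2\le M/t$. By Doob's inequality,
\[
E\sup_{|p-p^u|\le h}S(p)^2\le Ch/t .
\]
Strong concavity gives $\ell_0(p)\ge c(p-p^u)^2$, and hence
\[
P(z<\ell_0(\hat p^u)\le2z)\le C\sqrt z/(tz^2).
\]
Multiplying by $2z$ and summing over $z=2^jt^{-2/3}$, $j\ge0$, yields $E\,\ell_0(\hat p^u)\le Ct^{-2/3}$. $\Box$

\subsection{Proof of Lemma \ref{lem:scarce}}\label{app:scarce}

Let $t_0=C_2\log n$ for a large constant $C_2$. We may assume that $n$ is large in terms of $C_2$. Put $Y_t=I_t/(n-t)$, and let $\tau$ be the first time at which $|Y_t-x|\ge\eta/2$.

On $G$ we have $\ell_0(\hat p^u)\le C\sqrt b$. By strong concavity and (\ref{inner}), we can choose $C_2$ so that on $G$, for $t\in[t_0,n-t_0]$,
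\[
\lambda(\hat p^u)\ge q^u-\eta/4,\qquad|\lambda(\tilde p)-y|\le\eta/8,\qquad|q_\nu-y|\le\eta/8 .
\]
If also $t<\tau$, then $I\ge1$ and $y=Y_{t-}\le q^u-\eta/2$. Hence $\lambda(\tilde p)<\lambda(\hat p^u)$ and $q_\nu<q^u$. This means that $p(t)=\tilde p$ and $\nu>0$.

It remains to show that $\tau$ is late. Let $Z$ be the compensated sales process. Then
\[
Y_t=Y_0+\int_0^t\frac{Y_u-\lambda(p(u))}{n-u}\,du-\int_0^t\frac{dZ_u}{n-u}.
\]
On $G$, for $t\le\min\{\tau,n-t_0\}$, the first integral has absolute value at most
\[
\frac{Ct_0}{n}+C\int_{t_0}^{n-t_0}\frac{1}{n-u}\sqrt{\frac{\log n}{\min\{u,n-u\}}}\,du\le\frac{Ct_0}{n}+\frac{C}{\sqrt{C_2}} .
\]
Together with $|Y_0-x|\le1/n$, this is at most $\eta/4$. The second integral is a martingale with variance at most $M/(n-t)$. Doob's inequality gives $P(G,\ \tau\le t)\le C/(n-t)$ for $t\le n-t_0$. The expected length of the exceptional set is therefore at most
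\[
2t_0+nP(G^c)+\int_{t_0}^{n-t_0}\frac{C\,dt}{n-t}\le C\log n.\qquad\Box
\]

\subsection{Proof of Corollary \ref{cor:smooth}}\label{app:cor}

Since $J_n^D\ge n\lo\eta$, by Theorem \ref{th:upper}(a) it suffices to show that $J_n^*\ge nr(q^D)-C\log n$. We use the re-solving argument of \cite{jasin}.

Set aside $\lfloor nq^D\rfloor$ units, and let $Y_t$ be the number of them that remain, divided by $n-t$. Sell at rate $Y_{t-}$ until the first time $\tau$ at which $|Y_t-q^D|\ge\eta$, and then stop. The stopped process is a martingale with variance at most $M/(n-t)$. For $C$ large enough, the quadratic
\[
Q(y)=r(q^D)+r'(q^D)(y-q^D)-C(y-q^D)^2
\]
is at most $r(y)$ when $|y-q^D|<\eta$, and at most $0$ otherwise. So the expected revenue is at least $\int_0^{n-1}EQ(Y_{t\wedge\tau})dt\ge nr(q^D)-C\log n$. $\Box$

\subsection{A Post-Price Upper Bound with Kinks}\label{app:post}

Wang, Deng and Ye \cite{wdy} report that their rate extends to kinked demand. For completeness, we check that a post-price policy has loss at most $C\sqrt n(\log n)^2$ uniformly in $\delta$. The argument is a standard elimination scheme in the spirit of \cite{afhkr,wdy}, and we do not claim it as new.

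Let $\phi(p)=p\lambda(p)-\hi(\lambda(p)-x)^+$, which is a concave function of $\lambda(p)$. By weak duality and the minimax theorem,
\[
J_n^*\le n\min_{0\le\mu\le\hi}(H(\mu)+\mu x)=n\max\phi .
\]
For the analysis, let the procedure below continue after a stock-out, with demand left unserved. The expected unserved demand is at most $E\int_0^n(\lambda(p(t))-x)^+dt+C\sqrt n$. Hence the expected revenue is at least $E\int_0^n\phi(p(t))dt-C\sqrt n$.

Put $\epsilon_j=2^{1-j}\hi M$ and $W_0=[\lo,\hi]$. Suppose that the interval $W_j$ contains the maximizer of $\phi$, and that $\phi\ge\max\phi-\epsilon_j$ on $W_j$. Concavity gives
\[
|\phi'(p)|\le\min\{C,\ K^2\epsilon_j/\mbox{dist}(p,\partial W_j)\}
\]
almost everywhere on $W_j$. While $\epsilon_j\ge n^{-1/2}$, this known bound has integral at most $C\epsilon_j\log n$. The seller can therefore choose $O(\log n)$ prices, including the ends of $W_j$, such that $\phi$ varies by at most $\epsilon_j/16$ between neighbors.

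She tests each of them for time $C\epsilon_j^{-2}\log n$. With probability at least $1-n^{-2}$, this estimates all their values of $\phi$ to within $\epsilon_j/16$. Let $W_{j+1}$ be the convex hull of the tested prices whose estimates are within $3\epsilon_j/16$ of the best. The neighbors of the maximizer qualify, and every qualifying price is within $6\epsilon_j/16$ of optimal. Since $\phi$ is unimodal, the supposition holds for $j+1$.

Stage $j$ costs at most $C(\log n)^2/\epsilon_j$. Once $\epsilon_j<n^{-1/2}$, the seller uses any price in $W_j$ for whatever time remains. Summing over the stages gives a loss of at most $C\sqrt n(\log n)^2$. $\Box$

\end{document}
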